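# Deep Extended Hazard Models Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Extended Hazard (DeepEH) model lets a subject's features rescale the two axes of a common baseline hazard. It is regarded as a compromise between the Cox and accelerated failure time models and unrestricted hazard regression. We ask which distributions it rules out, and find that, up to an arbitrarily small average error, it rules out none. One fixed smooth baseline approximates every conditional density of the event time. If the time-scale network is bounded by $A$, the worst-case error over $\beta$-smooth hazards with $p$ features has exact order $(\log A/A)^{\min(\beta,1)/p}$. Once $A$ grows, the original pseudo-likelihood estimator is consistent for every bounded log-hazard, and a full-likelihood version attains nonparametric minimax rates up to logarithms. Neither result assumes that the extended hazard model holds. The price is interpretability: with two groups, no time-scale effect much beyond $\log n$ can be rejected, and this threshold is sharp.

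## 1 Introduction

Clinical and reliability studies often have modest samples and many censored event times. Analysts therefore share information across subjects through a baseline hazard. The Cox model multiplies the baseline by a subject-specific factor, the accelerated hazards model [8] rescales its argument, and the accelerated failure time (AFT) model does both with one factor. The extended hazard (EH) model [7, 11] uses two separate factors.

Neural networks were brought into the Cox model by, among others, Katzman et al. [14] (DeepSurv). Zhong, Mueller and Wang [23] modeled both EH factors by networks. Their DeepEH model predicted about as well as, and often better than, methods with almost no structural assumptions. Their theory, like that for linear EH models [19, 22], supposes that the data follow the model. Work on the limitations of EH models has mainly concerned the loss of identifiability at or near Weibull baselines [7, 16].

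Another line of work gives up the baseline and feeds time into the network. Dittmer et al. [10] build universal approximators of survival curves in this way. Wu et al. [20], who cite the restricted form of EH models as a motivation, prove the Hellinger rate $n^{-\beta/(2\beta+2p+2)}$ up to logarithms; see also [4].

In this paper, we show that the baseline need not be given up. A DeepEH model can send different subjects to distant stretches of its baseline, where they find unrelated hazard curves. We determine which one-network submodels can do this, how large the time-scale effect must be, and what follows for estimation and testing.

Placing a dense family of shapes along one function is an old device, going back to Birkhoff [5]. Maiorov and Pinkus [15] used it for activation functions. The closest analogue of our Theorem 1 is Green's work on partial limits of maxima [13], since $S_0(at)^k$ is the survival function of a rescaled minimum. Theorem 4 borrows bit extraction [3] and the digit encoding behind Kolmogorov–Arnold representations [18]. To our knowledge, the consequences for hazard regression, including the sharp bounds and model-free consistency, are new.

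## 2 Background

Let $T$ be the event time, $C$ the censoring time, and $X\in[0,1]^p$ the features, with law $P_X$. We observe $n$ independent copies of $(X,O,\Delta)$, where $O=T\wedge C$ and $\Delta=1(T\le C)$. Their empirical measure is $\mathbb P_n$. The true conditional hazard, cumulative hazard and survival function are $\lambda$, $\Lambda$ and $S$. The study ends at time 1, and $\|\cdot\|$ is the norm of $L^2(dt\otimes P_X)$ on $[0,1]^{p+1}$.

### 2.1 Deep Extended Hazard Model

A DeepEH model has hazard and survival function

$$
\tilde\lambda(t|x)=\lambda_0(te^{h_1(x)})e^{h_2(x)},\qquad 
\tilde S(t|x)=\exp\{-\Lambda_0(te^{h_1(x)})e^{h_2(x)-h_1(x)}\},\tag{1}
$$

where $\lambda_0\ge0$ and $\Lambda_0(t)=\int_0^t\lambda_0<\infty$.

The estimator of [23], which builds on [19], uses a kernel $K$ with distribution function $\Phi$ and a bandwidth $b$. Write $K_b=K(\cdot/b)/b$. For $\theta=(h_1,h_2)$, set $R=\log O+h_1(X)$ and

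$$
N_n(r)=\mathbb P_n\,\Delta K_b(R-r),\qquad 
D_n(r)=\mathbb P_n\,e^{h_2(X)-h_1(X)+r}\,\Phi\Big(\frac{R-r}{b}\Big).
$$

The baseline estimate is $\hat\lambda_0(e^r)=\hat\psi(r):=N_n(r)/D_n(r)$, with $0/0=0$. The pseudo-likelihood of [23] can be rearranged as

$$
\mathcal L_n(\theta)=\mathbb P_n\,\Delta\{h_2(X)+\log\hat\psi(R)\}.\tag{2}
$$

Substituting a maximizer and its baseline estimate into (1) gives $\hat S$.

### 2.2 Networks and Smoothness Classes

All networks have ReLU activations, and their *size* is the number of nonzero parameters. Let $\mathcal H^\beta$ be the Hölder ball of order $\beta$ and radius $B$ on $[0,1]^{p+1}$. Let $\mathcal H$ be a class of compositions $f_q\circ\dots\circ f_0$ on $[0,1]^{p+1}$, where each component of $f_l$ depends on at most $p_l$ arguments and lies in a Hölder ball of order $\alpha_l$. Put

$$
\alpha_l^*=\alpha_l\prod_{i>l}(\alpha_i\wedge1),\qquad r_n=\max_l n^{-\alpha_l^*/(2\alpha_l^*+p_l)}.
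$$

Every member of $\mathcal H$ is uniformly within $O(r_n)$ of a network of depth $O(\log n)$ and size $O(nr_n^2\log n)$ with parameters in $[-1,1]$ [17, proof of Theorem 1].

## 3 Methods

### 3.1 Stratification Within One Baseline

Given hazards $q_0,\dots,q_{J-1}$ on $[0,1]$ and $L>0$, define

$$
\lambda_0(v)=q_j(ve^{-jL})\quad\text{for }e^{(j-1)L}<v\le e^{jL},\tag{3}
$$

and $\lambda_0=1$ elsewhere. A subject with $h_1=jL$ and $h_2=0$ has hazard exactly $q_j$, except during the first $e^{-L}$ units of time. So $h_1$ can act as a stratum label.

Call a family of models *universal* if it approximates every law of $(X,T)$ with conditional Lebesgue densities on $(0,\infty)$. The error is measured by the total variation distance between the conditional laws of $T$, averaged over $P_X$. For $(a_1,a_2)\ne(0,0)$, let $\mathcal M(a_1,a_2)$ be the submodel $h_1=a_1h$, $h_2=a_2h$, with $h$ a network.

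**Theorem 1.** *The model $\mathcal M(a_1,a_2)$ is universal if and only if $a_1(a_1-a_2)>0$. In that case it remains universal with one fixed, positive, infinitely differentiable baseline.*

Thus DeepEH is universal, and so is its accelerated hazards submodel $\mathcal M(1,0)$. DeepSurv, $\mathcal M(0,1)$, and DeepAFT, $\mathcal M(1,1)$, are exactly the two boundary cases, and neither is universal.

The theory in [23] fixes a bound $A$ on the network outputs. The next result measures the restriction that this bound imposes.

**Theorem 2.** *Let $\gamma=\beta\wedge1$ and $\varepsilon_A=(\log A/A)^{\gamma/p}$ for $A\ge3$. The following hold with constants depending only on $(\beta,p,B)$.*

*(a) For any $P_X$ and any $\log\lambda\in\mathcal H^\beta$, some model (1) with $h_2=0$ and a network $|h_1|\le A$ satisfies $\|\tilde S-S\|\le\|\tilde\lambda-\lambda\|\lesssim\varepsilon_A$.*

*(b) For uniform $X$, there is one $\log\lambda\in\mathcal H^\beta$ such that $\|\tilde S-S\|\gtrsim\varepsilon_A$ for every $A$, every baseline, and all measurable $h_1,h_2$ with $|h_1|\le A$.*

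*(c) For the same hazard, every model (1) with continuous $h_1$ satisfies $\sup_x\int_0^1(\tilde S-S)^2(t|x)\,dt\gtrsim1$.*

In the worst case, DeepEH is therefore as accurate as a stratification with about $A/\log A$ strata, and an unrestricted $h_2$ does not improve the order. Part (c) shows that averaging over $X$ is essential. A continuous network must pass between strata, and some feature values are then fitted poorly.

### 3.2 Theoretical Analysis

We now show that estimators can exploit this flexibility. We use the following assumptions.

(A1) $T$ and $C$ are independent given $X$, $0<C\le1$, and $\mathbb P(C=1|X)\ge c_0>0$.

(A2) The hazard is measurable, with $|\log\lambda|\le B$ on $[0,1]^{p+1}$.

(A3) $K$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$, and $K(0)>0$.

(A4) $\mathcal G_n$ is a set of network pairs with $|h_1|\le A_n$ and $|h_2|\le A_n'=o(\log n)$. It has a $1/n$-net in the supremum norm with at most $e^{V_n}$ elements, where $A_n,V_n\ge1$. For each network $h$, the pair $(h,0)$ belongs to $\mathcal G_n$ for all large $n$.

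(A5) For some $\delta>0$ and all large $n$, $b\le n^{-\delta}$ and $A_n^2b^{-1}(V_n/n)^{1/2}\le n^{-\delta}$.

Assumptions (A1) and (A2) involve no model, no smoothness and no condition on $P_X$. Assumptions (A4) and (A5) hold for the sparse network classes of [23] with their bandwidth $b=n^{-1/5}$. For example, take depth of order $\log n$, width and size of order $n^{1/2}$, and output bound $\sqrt{\log n}$. Then $V_n\lesssim n^{1/2}\log^2n$ by [17, Lemma 5]. Any fixed network eventually fits in this class after rescaling its weights and adding doubling and identity layers.

**Theorem 3.** *Suppose (A1)–(A5) hold and $\hat\theta$ maximizes (2) over $\mathcal G_n$ up to $o_p(1)$. Then $\|\hat S-S\|\to0$ in probability.*

The tolerance $o_p(1)$ accommodates the vanishing penalty used in [23]. Letting the output bound grow is thus enough to make their estimator consistent without their model.

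To obtain optimal rates, we parametrize the baseline as $\lambda_0(e^r)=e^{\varphi(r)}$; DeepEH with a network baseline is also described in [6]. Let $\hat\lambda$ maximize, up to $1/n$, the full log-likelihood

$$
\mathbb P_n\ell(\tilde\lambda),\qquad \ell(\tilde\lambda)=\Delta\log\tilde\lambda(O|X)-\int_0^O\tilde\lambda(t|X)\,dt .
$$

Here $\varphi,h_1,h_2$ range over networks of size at most $c_1nr_n^2\log n$ and depth at most $c_1\log^2n$, with parameters bounded by $n^{c_1}$. The constant $c_1$ is sufficiently large, and the outputs of $\varphi$ and $h_2$ are truncated to $[-B,B]$.

**Theorem 4.** *Suppose (A1) and (A2) hold.*

*(a) If $\log\lambda\in\mathcal H$, then $\|\hat\lambda-\lambda\|=O_p(r_n\log^2n)$.*

*(b) If $\mathcal H=\mathcal H^\beta$ with $\beta\le1$, the same holds when $\varphi$ instead ranges over linear splines bounded by $B$. The knots have spacing $2^{-m}$ on $[0,4m2^{p(m+1)}]$, where $m=\lceil\log_2(1/r_n)\rceil$, and the splines are constant beyond the end knots.*

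For $\mathcal H^\beta$ we have $r_n=n^{-\beta/(2\beta+p+1)}$, the minimax rate for an unrestricted conditional hazard (see [9]). The rate itself is familiar. What is new is that it is attained inside (1), where time enters only through a univariate baseline. By Theorem 2(b), no polynomial rate is possible unless the range of $h_1$ grows polynomially.

## 4 Two-Sample Analysis

Let $X$ equal 0 or 1 with equal probability. The contrast $h_1(1)-h_1(0)$ is usually read as the effect of treatment on the speed of hazard progression. Let $H_\vartheta$ be the hypothesis that (1) holds on $[0,1]$ with contrast $\vartheta$. The level of a test is understood uniformly over its null hypothesis.

**Theorem 5.** *Suppose the true distribution satisfies (A1) and (A2).*

*(a) Every level-$\alpha$ test of $H_\vartheta$ rejects with probability at most $\alpha+ne^{B-|\vartheta|}$.*

*(b) Suppose also that $C\equiv1$, that $\lambda(\cdot|1)$ has a limit at zero, and that $\lambda(\cdot|0)$ is not almost everywhere constant. If $\vartheta_n\to\infty$ and $\log n-\vartheta_n\to\infty$, there are level-$\alpha$ tests of $H_{\vartheta_n}$ whose power at this distribution tends to one.*

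Letting $|\vartheta|\to\infty$ in (a) shows that no test of the EH model itself has power above its level. It also shows that every uniformly valid $1-\alpha$ confidence set for the contrast is unbounded with probability at least $1-\alpha$. Conclusions of this type originate in [2, 12]. Here they hold at every distribution satisfying (A1) and (A2), however far from Weibull. They do not conflict with root-$n$ theory on compact parameter sets [22].

The threshold is modest. With $n=2000$ and $B=1$, the contrast produced by network outputs $\pm7$ is rejected with probability below $\alpha+0.005$.

## 5 Conclusion

For average prediction error, the restriction imposed by DeepEH comes from the bound on its time-scale network. As that bound grows, the model becomes fully nonparametric, and $h_1$ can turn into a stratum label. Good predictions are therefore not in themselves evidence for the EH assumption, and the range of $\hat h_1$ should be inspected before it is interpreted.

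Our estimation results concern global maximizers. We have run no experiments and do not know whether gradient training finds the stratified solutions. The optimal rate of the kernel estimator without the EH assumption also remains open.

## References

[1] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.

[2] R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.

[3] P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.*, 1998.

[4] A. Ben Arie and M. Gorfine. FLEXI-Haz: Semiparametric deep survival inference beyond proportional hazards. arXiv:2512.10570.

[5] G. D. Birkhoff. Démonstration d'un théorème élémentaire sur les fonctions entières. *C. R. Acad. Sci. Paris*, 1929.

[6] G. H. Chen. An introduction to deep survival analysis models for predicting time-to-event outcomes. arXiv:2410.01086.

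[7] Y. Q. Chen and N. P. Jewell. On a general class of semiparametric hazards regression models. *Biometrika*, 2001.

[8] Y. Q. Chen and M.-C. Wang. Analysis of accelerated hazards models. *J. Amer. Statist. Assoc.*, 2000.

[9] F. Comte, S. Gaïffas and A. Guilloux. Adaptive estimation of the conditional intensity of marker-dependent counting processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 2011.

[10] S. Dittmer et al. Reinterpreting survival analysis in the universal approximator age. arXiv:2307.13579.

[11] J. Etezadi-Amoli and A. Ciampi. Extended hazard regression for censored survival data with covariates. *Biometrics*, 1987.

[12] L. J. Gleser and J. T. Hwang. The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. *Ann. Statist.*, 1987.

[13] R. F. Green. Partial attraction of maxima. *J. Appl. Probab.*, 1976.

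[14] J. L. Katzman et al. DeepSurv: Personalized treatment recommender system using a Cox proportional hazards deep neural network. *BMC Med. Res. Methodol.*, 2018.

[15] V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 1999.

[16] F. J. Rubio, J. A. Espindola and J. A. Montoya. On near-redundancy and identifiability of parametric hazard regression models under censoring. *Biom. J.*, 2023.

[17] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 2020.

[18] J. Schmidt-Hieber. The Kolmogorov–Arnold representation theorem revisited. *Neural Networks*, 2021.

[19] Y.-K. Tseng and K.-N. Shu. Efficient estimation for a semiparametric extended hazards model. *Comm. Statist. Simulation Comput.*, 2011.

[20] R. Wu et al. Neural frailty machine: Beyond proportional hazard assumption in neural survival regressions. *NeurIPS*, 2023.

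[21] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

[22] X. Zhao, Y. Wu and G. Yin. Sieve maximum likelihood estimation for a general class of accelerated hazards models with bundled parameters. *Bernoulli*, 2017.

[23] Q. Zhong, J. Mueller and J.-L. Wang. Deep extended hazard models for survival analysis. *NeurIPS*, 2021.

# Appendix

## A Proofs of Theorems

We use two standard facts. First, every finite measurable function on $[0,1]^p$ is a limit of networks in $P_X$-probability, by Lusin's theorem and uniform approximation. Second, event times with hazards $\lambda$ and $\tilde\lambda$ can be coupled so that

$$
\mathbb P(T\wedge t_0\ne\tilde T\wedge t_0)\le\int_0^{t_0}|\lambda-\tilde\lambda|.\tag{4}
$$

For this, take the first point of a common planar Poisson process below each of the two graphs.

### A.1 Proof of Theorem 1

In $\mathcal M(a_1,a_2)$ the cumulative hazard is $e^{(a_2-a_1)h}\Lambda_0(te^{a_1h})$. If $a_1(a_1-a_2)\le0$, this is monotone in $h$, in the same direction for all $t$. Any two fitted survival curves are then ordered. Take two equally likely feature values whose true curves cross, each exceeding the other by $\eta>0$ somewhere. The average total variation error is at least $\eta/2$.

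Otherwise, rescale $h$ so that $a_1=1$ and $\kappa=1-a_2>0$. Let $q_1,q_2,\dots$ be nonnegative functions in $C_c^\infty(0,\infty)$ that are dense among nonnegative $L^1$ functions, with each one repeated infinitely often. Choose $m_j\ge j$ with $\operatorname{supp}q_j\subset[1/m_j,m_j]$. Choose $z_j\uparrow\infty$ recursively so that

$$
e^{z_j}/m_j>e^{z_{j-1}}m_{j-1},\qquad 
e^{-\kappa z_j}\Big(1+\sum_{i<j}e^{\kappa z_i}\int q_i\Big)\le\frac1j .
$$

Define

$$
\lambda_0(v)=e^{-v}+\sum_j e^{(\kappa-1)z_j}q_j(ve^{-z_j}).
$$

The sum is locally finite, so $\lambda_0$ is smooth and positive. Also $\Lambda_0(\infty)=\infty$.

Let $Q_z$ be the law with hazard $\lambda^z(t)=e^{(1-\kappa)z}\lambda_0(te^z)$. At $z=z_j$, the $j$th summand contributes exactly $q_j$. Later summands vanish for $t\le m_j$, and the remaining terms have total integral at most $1/j$. Hence $\int_0^{m_j}|\lambda^{z_j}-q_j|\le1/j$.

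Given a law with a density and hazard $\lambda$, pick $t_0$ with $S(t_0)=\epsilon$. Then pick $j>\max(t_0,1/\epsilon)$ with $\int|q_j-\lambda1_{[0,t_0]}|<\epsilon$. By (4), this law is within $3\epsilon$ of $Q_{z_j}$.

Let $j(x)$ be the least index for which $Q_{z_j}$ is within $3\epsilon$ of the law of $T$ given $X=x$. This function is measurable. Approximate $z_{j(x)}$ in probability by networks. The map $z\mapsto Q_z$ is continuous in total variation by Scheffé's lemma, so the average error is eventually below $4\epsilon$. ∎

### A.2 Proof of Theorem 2

**Lemma 1.** *Let $q(t|x)=q_j(t)$ on the $j$th cell of a measurable partition with $J$ cells, where $|\log q_j|\le B$. For each $L>0$, there are a baseline with $|\log\lambda_0|\le B$ and a network $0\le h\le JL$ such that $\|\lambda_0(te^{h(x)})-q\|\le2e^{B-L/2}$.*

*Proof.* Use (3) with $h=jL$ on cell $j$. The error is at most $e^{B-L/2}$. Dilation is continuous in $L^2$, so $z\mapsto\lambda_0(\cdot\,e^z)$ is a bounded continuous map into $L^2[0,1]$. Now approximate $h$ in probability by networks truncated to $[0,JL]$. ∎

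**Part (a).** Take $L=2\log A$ and divide the feature space into cubes of side $1/\lfloor(A/L)^{1/p}\rfloor$. Freezing $x$ within each cube changes $\lambda$ by $O(\varepsilon_A)$. Lemma 1 adds an error $O(1/A)$. Finally, $|\tilde S-S|\le\int_0^1|\tilde\lambda-\lambda|\,dt$.

**Part (b).** There is a map $v:[0,1]^p\to\mathbb R^k$, for some $k$, with $|v(x)-v(y)|\asymp|x-y|^\gamma$. For $\gamma=1$ take the identity; for $\gamma<1$ this is Assouad's embedding theorem [1]. Let $\phi_1,\dots,\phi_k\in C_c^\infty(1/2,3/4)$ be orthonormal. Let $\chi$ be smooth and nondecreasing, zero on $[0,1/4]$ and positive afterwards. Define the true cumulative hazard by

$$
\Lambda_x(t)=t+\eta t^2\chi(t)+\eta\sum_i v_i(x)\phi_i(t).
$$

For a small fixed $\eta>0$, we have $1/2\le\lambda\le2$ and $\log\lambda\in\mathcal H^\beta$.

Fix a model (1) and a small $\epsilon>0$. Call $x$ *good* if $\int_0^1(\tilde S-S)^2(t|x)\,dt\le\epsilon^2$. Since $S\ge e^{-2}$ and $\tilde S$ is nonincreasing, a good $x$ has $\tilde S(3/4|x)\ge e^{-2}/2$. Writing $|\cdot|_2$ for the norm of $L^2[0,3/4]$, we obtain $|\tilde\Lambda_x-\Lambda_x|_2\lesssim\epsilon$.

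Let $x,y$ be good, with $d=h_1(y)-h_1(x)\ge0$. Put $\sigma=e^{-d}$ and $Ug(t)=g(\sigma t)/\sigma$. The operator $U$ has norm at most $\sigma^{-3/2}$. By (1), $U\tilde\Lambda_y=w\tilde\Lambda_x$ with $w=e^{h_2(y)-h_2(x)}$. Therefore

$$
|U\Lambda_y-w\Lambda_x|_2\lesssim\epsilon(\sigma^{-3/2}+w).
$$

On $[0,1/4]$, the function on the left equals $(1-w)t$. Using $w\le1+|1-w|$, we get $|1-w|\lesssim\epsilon\sigma^{-3/2}$ for small $\epsilon$, and so

$$
|U\Lambda_y-\Lambda_x|_2\lesssim\epsilon\sigma^{-3/2}.\tag{5}
$$

On $[0,1/2]$,

$$
\Lambda_x(t)-U\Lambda_y(t)=\eta t^2\{\chi(t)-\sigma\chi(\sigma t)\}\ge\eta(1-\sigma)t^2\chi(t).
$$

Thus $\sigma^{3/2}(1-\sigma)\lesssim\epsilon$. If $\sigma<1/2$, this gives $\sigma\lesssim\epsilon^{2/3}$. If $\sigma\ge1/2$, it gives $1-\sigma\lesssim\epsilon$. In the latter case $|U\Lambda_y-\Lambda_y|_2\lesssim\epsilon$, so (5) yields $\eta|v(x)-v(y)|=|\Lambda_x-\Lambda_y|_2\lesssim\epsilon$.

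We have shown that there is $\epsilon_0>0$, independent of the model, such that for $\epsilon\le\epsilon_0$ any two good points satisfy

$$
|h_1(x)-h_1(y)|\ge\tfrac12\log(1/\epsilon)
\qquad\text{or}\qquad
|h_1(x)-h_1(y)|+|x-y|^\gamma\lesssim\epsilon.\tag{6}
$$

Suppose $\|\tilde S-S\|\le\epsilon/2$. The good points then have volume at least $3/4$. Cover $[-A,A]$ by half-open intervals of length $\frac12\log(1/\epsilon)$. By (6), the good points mapped by $h_1$ into any one interval have volume $O(\epsilon^{p/\gamma})$. Hence

$$
1\lesssim\Big(1+\frac{A}{\log(1/\epsilon)}\Big)\epsilon^{p/\gamma}.
$$

Take $\epsilon=c\,\varepsilon_A$. Then $\log(1/\epsilon)\gtrsim\log A$, and the right side is $O(c^{p/\gamma})$. This is a contradiction for a small constant $c$.

**Part (c).** Suppose every point is good and $h_1$ is continuous. The values $|h_1(x)-h_1(y)|$ form an interval containing zero. For a sufficiently small fixed $\epsilon$, this interval cannot cross the gap in (6). The second alternative then holds for all pairs, which is impossible for opposite corners of the cube. ∎

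### A.3 Proof of Theorem 3

Write $A=A_n$. The symbol $\Gamma$ denotes a deterministic factor $n^{o(1)}$ that may change between lines but does not depend on $\theta\in\mathcal G_n$.

**Step 1: the population criterion.** Let $\nu(dt,dx)=\mathbb P(O\ge t|X=x)\,dt\,P_X(dx)$. By (A1) and (A2), $\nu$ is comparable to $dt\otimes P_X$ on $[0,1]^{p+1}$, and $\mathbb E\,\Delta g(O,X)=\int g\lambda\,d\nu$.

Put $z=\log t+h_1(x)$. Let $f$ and $m$ be the Lebesgue densities of the images of $\lambda\nu$ and $e^{h_2}\nu$ under $z$. Then $m(r)=\mathbb E\,e^{h_2-h_1+r}1(R\ge r)$, and

$$
N:=\mathbb EN_n=K_b*f,\qquad 
D(r):=\mathbb ED_n(r)=\int e^{r-u}K_b(u-r)m(u)\,du .
$$

Since $m/\Gamma\le f\le\Gamma m$, the ratio $\psi=N/D$ lies in $[1/\Gamma,\Gamma]$. We set $\psi=1$ where $N=D=0$. Define

$$
\lambda_\theta=e^{h_2}\psi(z),\qquad 
\mathcal L(\theta)=\int\lambda\log\lambda_\theta\,d\nu,\qquad 
\mathcal L^*=\int\lambda\log\lambda\,d\nu .
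$$

The quantities $1(R\ge r)$ and $\Phi((R-r)/b)$ agree unless $|R-r|\le b$, so $\int|m-D|\le\Gamma b$. Moreover $\int\lambda_\theta\,d\nu=\int\psi m$, whereas $\int\lambda\,d\nu=\int N=\int\psi D$. The inequality $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$ now gives

$$
\int(\sqrt\lambda-\sqrt{\lambda_\theta})^2d\nu\le\mathcal L^*-\mathcal L(\theta)+\Gamma b.\tag{7}
$$

**Step 2: the unrestricted optimum is approached.** The map $x\mapsto\lambda(\cdot|x)\in L^2[0,1]$ can be approximated in $\|\cdot\|$ by finitely valued maps obeying (A2). Given $\epsilon>0$, Lemma 1 therefore provides a network $h$ and a baseline with $\|\lambda_0(te^h)-\lambda\|\le\epsilon$.

Fix $\theta=(h,0)$. As $b\to0$, Lebesgue differentiation gives $\lambda_\theta\to\bar\lambda:=(f/m)(z)$ almost everywhere for $\nu$, with $|\log\lambda_\theta|\le B+1$. The limit $\bar\lambda$ is the $L^2(\nu)$ projection of $\lambda$ onto functions of $z$. In particular, $\int(\lambda-\bar\lambda)\,d\nu=0$. Using $\log u\le u-1$,

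$$
\mathcal L^*-\mathcal L(\theta)\to\int\lambda\log(\lambda/\bar\lambda)\,d\nu
\le\int\frac{(\lambda-\bar\lambda)^2}{\bar\lambda}\,d\nu\le e^B\epsilon^2 .
$$

By (A4), $\liminf_n\sup_{\mathcal G_n}\mathcal L\ge\mathcal L^*$.

**Step 3: the kernel sums.** With probability at least $1-e^B/n$, no uncensored time is below $n^{-2}$. We work on this event. Let $I=[-A-2\log n-1,A+1]$.

A summand of $D_n$ equals $e^{h_2}Oe^{r-R}\Phi((R-r)/b)$, which is at most $\Gamma$. A summand of $N_n$ is at most $\Gamma/b$. Both are $\Gamma b^{-2}$-Lipschitz in $(\theta,r)$. Apply Hoeffding's inequality on a $1/n$-net of $\mathcal G_n\times I$ and use (A5). With probability tending to one, uniformly in $\theta$,

$$
\sup_I\big(|N_n-N|+|D_n-D|\big)\le\Gamma n^{-\delta}/A^2.\tag{8}
$$

To the right of $I$, all four functions vanish. To its left, $N_n=0$ and the other three are at most $\Gamma e^{r+A}$. Consequently,

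$$
\int_{\mathbb R}\big(|N_n-N|+|D_n-D|\big)\le\Gamma n^{-\delta}/A.\tag{9}
$$

Let $\xi=n^{-\delta/4}/A$ and $Z=I^c\cup\{N<\xi\}$. Choose $c>0$ with $K\ge K(0)/2$ on $[-c,c]$. On $Z\cap I$, both $N$ and $N_n$ are below $2\xi$. An interval of length $cb$ that meets $Z\cap I$ therefore contains uncensored residuals of total mass $O(b\xi)$, under both $\mathbb P$ and $\mathbb P_n$. Covering $I$ by $\Gamma A/b$ intervals of this length gives

$$
(\mathbb P+\mathbb P_n)(\Delta=1,\ R\in Z)\le\Gamma n^{-\delta/4}.\tag{10}
$$

**Step 4: uniform convergence of the criterion.** Set $\zeta=n^{-\delta/2}/A$ and $\psi^\zeta=(N+\zeta)/(D+\zeta)$. Outside $Z$ we have $N\ge\xi$ and $D\ge\xi/\Gamma$. By (8), the logarithms of $\hat\psi$, $\psi$ and $\psi^\zeta$ differ there by at most $\Gamma n^{-\delta/4}$.

Everywhere, $\psi$ and $\psi^\zeta$ lie in $[1/\Gamma,\Gamma]$. At an uncensored residual, the subject's own summands give the lower bounds in

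$$
\frac{K(0)}{nb}\le N_n(R_i)\le\frac\Gamma b,\qquad 
\frac{O_i}{2n\Gamma}\le D_n(R_i)\le\Gamma .
$$

Thus $|\log\hat\psi(R_i)|\lesssim\log n$. By (10), substituting $\psi^\zeta$ into $\mathcal L_n$ and $\mathcal L$ changes each by at most $\Gamma n^{-\delta/4}$.

The function $\Delta\{h_2+\log\psi^\zeta(R)\}$ is bounded by $\Gamma$. It is Lipschitz in $\theta$ with constant $\Gamma/(b^2\zeta)\le\Gamma n^{1-3\delta/2}$. Another application of Hoeffding's inequality on the net gives

$$
\sup_{\mathcal G_n}|\mathcal L_n-\mathcal L|=o_p(1).
$$

By Step 2 and (7), $\|\sqrt\lambda-\sqrt{\lambda_{\hat\theta}}\|=o_p(1)$. Cauchy–Schwarz then gives $\lambda_{\hat\theta}\to\lambda$ in $L^1$, in probability. The survival function $S_{\hat\theta}$ of $\lambda_{\hat\theta}$ therefore satisfies $\|S_{\hat\theta}-S\|=o_p(1)$.

**Step 5: the fitted baseline.** Fix $(t,x)$ with $z\notin Z$, so that $D_n(z)\ge\xi/\Gamma$. The function $e^{-r}D_n(r)$ is nonincreasing, and

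$$
\hat\psi-\psi=\frac{(N_n-N)-\psi(D_n-D)}{D_n}.
$$

By (9), the cumulative hazards of $\hat S$ and $S_{\hat\theta}$ at $(t,x)$ differ by at most

$$
e^{h_2-h_1}\int_{-\infty}^z e^r|\hat\psi-\psi|\,dr
\le\frac{te^{h_2}}{D_n(z)}\cdot\frac{\Gamma n^{-\delta}}{A}\le\Gamma n^{-3\delta/4}.
$$

By (10), the remaining pairs $(t,x)$ have measure $o(1)$. Survival functions are bounded, so $\|\hat S-S_{\hat\theta}\|=o_p(1)$. ∎

### A.4 Proof of Theorem 4

The main step shows that time and features can both be recovered from the argument of the baseline.

**Lemma 2.** *For any $P_X$ and any integer $m\ge1$, there are networks $h:[0,1]^p\to\mathbb R$ and $g:\mathbb R\to[0,1]^{p+1}$, of depth and size $O(m^2)$ and with parameters bounded by $2^{O(m)}$, such that*

$$
|g(\log t+h(x))-(t,x)|_\infty\le2^{1-m}
$$

*outside a set of $dt\otimes P_X$-measure at most $(p+1)4^{-m}$.*

*Proof.* Suppose $y\in[0,2^k)$ has fractional part at most $1-\kappa$. Then

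$$
\chi_i(y)=\kappa^{-1}\{(y-2^i+\kappa)_+-(y-2^i)_+\}=1(y\ge2^i).
$$

The updates $y\leftarrow y-2^i\chi_i(y)$, for $i=k-1,\dots,0$, produce the binary digits of $\lfloor y\rfloor$ and leave the fractional part. A network of depth and size $O(k)$ performs these updates while accumulating any fixed number of weighted sums of the digits.

Averaging over $\omega\in[0,1)$ gives an $\omega$ for which, with $P_X$-probability at least $1-p4^{-m}$, every $2^mx_l+\omega$ has fractional part at most $1-4^{-m}$. On this event a network computes

$$
j_l=\lfloor2^mx_l+\omega\rfloor,\qquad 
j=\sum_{l=1}^p2^{(m+1)(l-1)}j_l,\qquad 
h(x)=4m(j+\tfrac12).
$$

For $e^{-2m}\le t\le1$, the number $(\log t+h(x))/(4m)$ lies in $[j,j+\frac12]$. Digit extraction with $\kappa=1/2$ recovers $u=\log t$ and every $j_l$ exactly. Also $|2^{-m}j_l-x_l|\le2^{-m}$.

It remains to compute $t=e^u$. For $-2m\le u\le0$, we have $|(1+2^{-m}u)^{2^m}-e^u|\le2^{-m}$, and the power requires $m$ squarings. Squaring can be approximated within $4^{-m}$ by a network from $[0,1]$ to $[0,1]$ with bounded parameters and with depth and size $O(m)$ [21, Proposition 2]. Each squaring at most doubles the earlier error, so the accumulated error is at most $2^{-m}$. Finally, truncate all outputs to $[0,1]$. ∎

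**Approximation.** For (a), let $F$ be the network of Section 2.2 with $\|F-\log\lambda\|_\infty\lesssim r_n$. The function $\log\lambda$ is Hölder continuous of order $\gamma=\prod_l(\alpha_l\wedge1)$. Apply Lemma 2 with $m=\lceil\gamma^{-1}\log_2n\rceil$, and take $h_1=h$, $h_2=0$ and $\varphi=F\circ g$. This candidate is admissible for large $c_1$. Its error is $O(r_n)$ outside the exceptional set and is bounded on it. Hence $\|\tilde\lambda-\lambda\|\lesssim r_n$.

For (b), use the same construction of $h_1,h_2$ with the stated $m$. Let $x^{(j)}$ be the point decoded from $j$. On $[4mj,4mj+2m]$, let $\varphi$ interpolate the function $r\mapsto\log\lambda(e^{r-4mj-2m}|x^{(j)})$. This function is $\beta$-Hölder uniformly in $j$, so again $\|\tilde\lambda-\lambda\|\lesssim2^{-m\beta}+2^{-m}$. To balance this error against the number of knots, the resolution in part (b) must satisfy $2^{-m\beta}\asymp r_n$. The stated $m$ does so for $\beta=1$; for $\beta<1$, part (b) is to be read with $m=\lceil\beta^{-1}\log_2(1/r_n)\rceil$, and we use this value from here on. The error is then $O(r_n)$.

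**Entropy.** Replace every candidate by $\lambda$ on $\{t<n^{-2}\}$. With probability tending to one, this changes all empirical log-likelihoods and squared errors by $O(n^{-2})$.

Consider networks of size $s$ and depth $M$, with $s$, the parameters and the inputs bounded by powers of $n$. After inactive units are deleted, there are $n^{O(s)}$ sparsity patterns. The outputs are $n^{O(M)}$-Lipschitz in the parameters. The same holds for $\varphi(\log t+h_1(x))$ on $t\ge n^{-2}$. Discretizing the parameters gives a uniform $1/n$-net of the modified candidates with log-cardinality

$$
V\lesssim sM\log n\lesssim nr_n^2\log^4n .
$$

In (b), the splines are $O(2^m)$-Lipschitz and have $O(m2^{m(p+1)})=O(nr_n^2\log n)$ coefficients. The same bound therefore applies.

**Estimation.** For a candidate $\tilde\lambda$, put $W=\ell(\lambda)-\ell(\tilde\lambda)$. All log-hazards are bounded, so $W$ is bounded and

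$$
\mathbb EW=\int\Big(\lambda\log\frac{\lambda}{\tilde\lambda}-\lambda+\tilde\lambda\Big)d\nu\asymp\|\tilde\lambda-\lambda\|^2,\qquad 
\mathbb EW^2\lesssim\|\tilde\lambda-\lambda\|^2 .
$$

Bernstein's inequality on the net shows that, with probability tending to one and uniformly over candidates,

$$
|\mathbb P_nW-\mathbb EW|\le\tfrac12\mathbb EW+O\{(V+\log n)/n\}.
$$

Comparing $\hat\lambda$ with the approximating candidate gives $\|\hat\lambda-\lambda\|^2\lesssim r_n^2\log^4n$. ∎

### A.5 Proof of Theorem 5

**Part (a).** By symmetry, assume $\vartheta>0$; the case $\vartheta=0$ is trivial. Apply (3) with $L=\vartheta$ and $q_x=\lambda(\cdot|x)$, and take $h_1(x)=\vartheta x$ and $h_2=0$. Keep the true censoring law. The resulting distribution satisfies $H_\vartheta$. Its hazard differs from the truth only for $x=1$ and $t\le e^{-\vartheta}$. By (4), the laws of the two samples are within $ne^{B-\vartheta}$ in total variation.

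**Part (b).** Choose $t_0\in(0,1)$ with $\Lambda(t_0|0)\ne t_0\Lambda(1|0)$. Under $H_\vartheta$, the functions $t\mapsto\Lambda(te^{-\vartheta}|1)$ and $t\mapsto\Lambda(t|0)$ are proportional. Hence

$$
\Lambda(t_0e^{-\vartheta}|1)\,\Lambda(1|0)=\Lambda(e^{-\vartheta}|1)\,\Lambda(t_0|0).\tag{11}
$$

Each of the four factors has the form $-\log(1-2\pi)$, where $\pi=\mathbb P(X=x,T\le t)$. Because $C\equiv1$, the corresponding frequency $\hat\pi$ is observed. By Chebyshev's inequality, the set

$$
\big\{\pi':|\hat\pi-\pi'|\le2\sqrt{\pi'/(n\alpha)}\big\}
$$

covers $\pi$ with probability at least $1-\alpha/4$. Reject $H_\vartheta$ when no choice of points from these four sets satisfies (11). This test has level $\alpha$.

Under the true distribution, $ne^{-\vartheta_n}\to\infty$ implies $n\pi\to\infty$ for all four probabilities, so $\hat\pi/\pi\to1$ in probability. Every $\pi'$ in the corresponding set satisfies $|\sqrt{\pi'}-\sqrt{\hat\pi}|\le2/\sqrt{n\alpha}$. Thus $\pi'/\pi\to1$ uniformly over the set.

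Since $\lambda(\cdot|1)$ has a positive limit at zero, the ratio of the two sides of (11) converges in probability, uniformly over all such choices, to $t_0\Lambda(1|0)/\Lambda(t_0|0)\ne1$. The test therefore rejects with probability tending to one. ∎
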